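# SHARP LOWER BOUNDS FOR THE SCALING SUPERGRADIENT METHOD WITH ADAPTIVE STEP LENGTHS AND BARRIER PARAMETERS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much the interior point method of Sturm and Zhang for convex min-max problems can gain from its step lengths and barrier parameters. For $m\ge3$ functions bounded by one and small $\epsilon$, the worst-case number of steps to reach an $\epsilon$-optimal dual iterate is of order $m/\epsilon^2$. A fixed barrier parameter and a fixed step length sequence attain this order. No line search or path-following rule improves it, even with complete knowledge of the problem. The lower bound needs only two primal variables. It assumes that the method starts at the center of the simplex, that each step covers at most a fixed fraction of the way to the boundary, and that the oracle returns extreme points. Under the same assumptions we find the optimal rate for the barrier problem with a small parameter, and we construct fixed problems on which every choice of parameters is slow.

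## 1. Introduction

Let $f_1,\dots,f_m$, $m\ge 3$, be convex functions on a compact convex set $\mathcal X\subset\Re^n$, normalized so that $|f_i|\le1$. We are concerned with the problem

$$(\mathrm P)\qquad \min_{x\in\mathcal X}\max_{1\le i\le m}f_i(x)$$

and its dual

$$(\mathrm D)\qquad \max_{y\in S}h(y),\qquad h(y):=\min_{x\in\mathcal X}y^Tf(x),$$

where $S$ is the unit simplex in $\Re^m$. Given $y$, an oracle returns a minimizer $x$ of $y^Tf(x)$. The vector $f(x)$ is then a supergradient of $h$ at $y$. For $\mu\ge0$ put

$$h_\mu(y):=h(y)+\mu\sum_{i=1}^m\log y_i,\qquad \Gamma_\mu(y):=\max_{S}h_\mu-h_\mu(y),$$

with $h_0=h$.

Sturm and Zhang [10] maximize $h_\mu$, for fixed $\mu>0$, by supergradient steps in Dikin's scaling. They prove that $\liminf_k\Gamma_\mu(y^{(k)})=0$ for vanishing, nonsummable step lengths, and give no rate. They point to problems with $m$ large compared to $n$ as a natural application, and to path-following as the next development. We ask what the best possible step lengths and barrier parameters could achieve.

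The answer is expressed by

$$R(m,\mu,N):=\min\Big\{1,\ \sqrt{\frac mN},\ \frac1{\mu N}\Big\},$$

where $1/0=\infty$. We allow any barrier parameter $\mu_k\ge\mu$ in step $k$, and any step covering at most a fixed fraction $\alpha\in[\frac12,1)$ of the way to the boundary. Runs start at the center of $S$. In the lower bounds the oracle returns extreme points of $\mathcal X$. For $0\le\mu\le(1-\alpha)/(64m)$ we prove the following.

- The best error $\min_{k\le N}\Gamma_\mu(y^{(k)})$ that can be guaranteed is of order $R(m,\mu,N)$ (Theorems 1 and 2). The hard problem is an $m\times4$ matrix game, fixed before the parameters are chosen.
- If $\mu>0$, then for every nonincreasing summable sequence $\epsilon_k>0$ there is one problem, with $n=2$, on which every run has $\Gamma_\mu(y^{(k)})\ge\epsilon_k$ for all large $k$ (Theorem 3).
- For every $\omega>\frac12$ there is one problem, with $n=3$, on which every run, with any $\mu_k\ge0$, has $\Gamma_0(y^{(k)})\ge ck^{-\omega}$ for a constant $c>0$ (Theorem 4).

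Oracle complexity cannot give the bound $m/\epsilon^2$. Mirror descent solves (D) in $O(\epsilon^{-2}\log m)$ calls, and cutting plane methods solve it in $O(m\log(1/\epsilon))$ calls; see Nemirovski and Yudin [8]. The lower bounds of order $\epsilon^{-2}$ in [8], and of order $\epsilon^{-2}\log m$ in Klein and Young [6], need a dimension that grows as $\epsilon$ decreases. Grigoriadis and Khachiyan [5] obtained a lower bound essentially linear in $m$, but for a fixed relative accuracy and without our normalization of $f$. In our bound the factors $m$ and $\epsilon^{-2}$ multiply, and no relation between them is required.

For related methods based on the logarithmic barrier, upper bounds of order $m/\epsilon^2$, up to logarithms, appear in [5] and in Nesterov [9]. Our lower bounds also apply to the iterates of the method of [9] on the simplex, and to mirror descent with the logarithmic barrier. De Marchi, Malitsky and Taylor [1] recently studied the latter in the proximal and relatively smooth settings. They show that the rate $(\log k)/k$ is tight in general, using a barrier constructed along with the objective. For linear programming, lower bounds that allow long interior point steps were given by Todd and Ye [11].

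Our examples use two familiar ingredients: the zigzagging of subgradient steps along a ridge (see Goffin [4]) and the repetition of a constraint (see Deza, Nematollahi and Terlaky [2]). The main new tool is a family of potential functions whose monotonicity survives both long scaling steps and centering (Lemma 2). The upper bound adapts the usual analysis of mirror descent under relative strong convexity, as in Lu [7]. We include it to show that the lower bound is sharp.

We follow the notation of [10]. Thus $e$ is the all-one vector, $Y=\mathrm{diag}(y)$, $\|\cdot\|$ is the Euclidean norm and $P_y=I-yy^T/\|y\|^2$. When one step is discussed, $y$ and $y^+$ are consecutive iterates. We write $v_+=\max\{v,0\}$.

Section 2 defines the admissible runs and Section 3 gives the upper bound. The matching lower bound is proved in Section 4, and fixed problems are treated in Section 5. Section 6 discusses the scope of the results.

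## 2. The scaling supergradient method and its variants

Let $x$ be the oracle's answer at an interior point $y$. The step of [10], which uses the scaling of Dikin [3], is

$$y^+=y+t\,\frac{YP_yYg}{\|P_yYg\|},\qquad g=f(x)+\mu Y^{-1}e,\qquad 0<t\le\alpha. \tag{1}$$

If the denominator vanishes, then $y$ maximizes $h_\mu$ and we put $y^+=y$.

We enlarge this family of steps. Fix $\alpha\in[\frac12,1)$. A *scaling step* with weights $\eta,\nu\ge0$ is

$$y^+=y+YP_yY\big(\eta f(x)+\nu Y^{-1}e\big),\qquad\text{subject to } y^+\ge(1-\alpha)y. \tag{2}$$

Introduce the Bregman distance

$$D(y',y):=\sum_{i=1}^m\Big(\frac{y'_i}{y_i}-1-\log\frac{y'_i}{y_i}\Big).$$

A *mirror step* with weights $\eta,\nu\ge0$ is

$$y^+=\arg\max_{y'\in S}\Big\{\eta f(x)^Ty'+\nu\sum_{i=1}^m\log y'_i-D(y',y)\Big\}. \tag{3}$$

Its length is not restricted.

A *$\mu$-run* is a sequence with $y^{(0)}=e/m$ in which every step is a scaling step or a mirror step with $\nu\ge\mu\eta$. The weights may change from step to step in any way, and may depend on the entire problem.

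Step (1) with any barrier parameter $\mu_k\ge\mu$ is a step (2) with $\nu=\mu_k\eta$. Hence every path-following version of (1) produces a $0$-run. Pure centering steps and steps that leave the Dikin ellipsoid are allowed too.

The barrier subgradient method [9] maximizes a nonnegatively weighted running sum of past linearizations plus $\beta_k\sum_i\log y_i$, with $\beta_k$ nondecreasing. Comparing consecutive optimality conditions shows that it takes steps (3) with $1+\nu=\beta_k/\beta_{k-1}$. So it also produces a $0$-run.

## 3. Convergence analysis

Let $0<\mu\le1/m$, let $\bar y$ maximize $h_\mu$, and write $D=D(\bar y,y)$ and $D^+=D(\bar y,y^+)$.

**Lemma 1** *Let $y\neq\bar y$, and take step (1) with $t\le\frac12$. For some $\sigma\ge t/3$,*

$$D^+\le D-\sigma\big(\Gamma_\mu(y)+\mu D-15t\big). \tag{4}$$

*Moreover,*

$$\mu D^+\le3\mu D+4t. \tag{5}$$

PROOF.
We have $P_yYg=Ys$, where $s=g-\lambda e$ and

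$$\lambda=\frac{\sum_iy_i^2f_i(x)+\mu}{\|y\|^2}\in[-1,2].$$

Hence $s_i\ge-3$, $y^Ts\le3$ and $\|Ys\|\le\|Yg\|\le2$. Put $\eta=t/\|Ys\|\ge t/2$ and $r_i=\eta y_is_i$. Then $y_i^+=y_i(1+r_i)$ with $|r_i|\le t$, and

$$D^+-D=\sum_i\Big(-\frac{\bar y_i}{y_i}\,\frac{r_i}{1+r_i}+\log(1+r_i)\Big). \tag{6}$$

Considering the two signs of $s_i$ separately, and using $s_i\ge-3$, gives

$$\frac{s_i}{1+r_i}\ge\frac{s_i-12t}{1+t}.$$

Since $\log(1+r_i)\le r_i$, it follows that

$$D^+-D\le-\frac{\eta}{1+t}\big(\bar y^Ts-12t-(1+t)y^Ts\big)\le-\frac{\eta}{1+t}\big(g^T(\bar y-y)-15t\big).$$

The supergradient inequality for $h$ yields $g^T(\bar y-y)\ge\Gamma_\mu(y)+\mu D$. This proves (4) with $\sigma=\eta/(1+t)$.

Every $\rho>0$ satisfies $\rho\le2(\rho-1-\log\rho)+2\log2$. Therefore (6) also gives

$$D^+-D\le t\sum_i(2\bar y_i/y_i+1)\le4t(D+m),$$

which implies (5). □

Now run (1) from $e/m$ with

$$t_k=\frac1{2+\mu k/6},$$

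and put $D_k=D(\bar y,y^{(k)})$. We bound the best error up to step $N\ge1$, and may assume that none of these iterates equals $\bar y$.

We claim that $\mu D_k\le100t_k$. As $h_\mu(\bar y)\ge h_\mu(y^{(0)})$, we have $\mu D_0\le h(\bar y)-h(y^{(0)})\le2$. For the induction step, note that $t_k/t_{k+1}=1+\mu t_k/6\le37/36$. If $\mu D_k\le30t_k$, then (5) gives $\mu D_{k+1}\le94t_k\le100t_{k+1}$. Otherwise (4) gives

$$D_{k+1}\le(1-\mu t_k/6)D_k\le\frac{t_{k+1}}{t_k}D_k.$$

This proves the claim.

Let $j=\lceil N/2\rceil$ and $\epsilon=\min_{k\le N}\Gamma_\mu(y^{(k)})$. We have $t_j\le12/(\mu N)$ and $\sum_{k=j}^Nt_k\ge Nt_j/4$. If $\epsilon>15t_j$, summing (4) from $j$ to $N$ gives

$$(\epsilon-15t_j)\frac{Nt_j}{12}\le D_j\le\frac{100t_j}{\mu}.$$

In either case,

$$\min_{k\le N}\Gamma_\mu(y^{(k)})\le\frac{1400}{\mu N}. \tag{7}$$

If $\mu$ is very small, or zero, it is better to run the method with a larger parameter $\mu'\le 1/m$. Let $y'$ be the midpoint of $y$ and a maximizer of $h_\mu$. By concavity and $y'\ge y/2$,

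$$\Gamma_{\mu'}(y)\ge h_{\mu'}(y')-h_{\mu'}(y)\ge\tfrac12\Gamma_\mu(y)-m\mu'.$$

If $N\ge m$ and $\mu<\mu'=(mN)^{-1/2}$, this inequality and (7) give an error of at most $2802\sqrt{m/N}$. If $N\ge m$ and $\mu\ge(mN)^{-1/2}$, then $R=1/(\mu N)$ and (7) applies directly. If $N<m$, then $R=1$ and $\Gamma_\mu(y^{(0)})\le2$. We have proved the following.

**Theorem 1** *Let $0\le\mu\le1/m$ and $N\ge1$. Run (1) from $e/m$ with the fixed barrier parameter $\mu'=\max\{\mu,\min\{1/m,(mN)^{-1/2}\}\}$ and with $t_k=1/(2+\mu'k/6)$. For every problem with $|f_i|\le1$ and every oracle,*

$$\min_{k\le N}\Gamma_\mu(y^{(k)})\le2^{12}R(m,\mu,N).$$

## 4. Lower bound analysis

All our examples have $f_3=\dots=f_m$. Every run therefore stays in the set $S_0$ of positive $y\in S$ with $y_3=\dots=y_m$. Define the constants

$$M:=\frac{2m}{1-\alpha},\qquad w^*:=\frac{m-2}{4M},\qquad L:=\frac{4M}{w^*},\qquad A^*:=4M-\frac2{1-w^*}.$$

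They satisfy $M\ge4m$, $w^*\le\frac1{16}$ and $3M\le A^*\le4M$. For $y\in S_0$ we use the coordinates

$$z:=y_3,\qquad w:=1-y_1-y_2=(m-2)z,\qquad v:=w-w^*,$$

$$u:=y_1-y_2,\qquad U:=\frac{u}{2y_1y_2}.$$

The target $y^*$ is the point of $S_0$ with $u=v=0$. For $|\tau|\le\frac12$ define the potential

$$\Phi_\tau(y):=\frac1z-\frac{1+\tau}{2y_1}-\frac{1-\tau}{2y_2}=\Phi_0(y)+\tau U.$$

We have $\Phi_\tau(y^{(0)})=0$ and $\Phi_\tau(y^*)=A^*$. A successful run must therefore raise the potential by an amount of order $m$ at least. This is the source of the factor $m$ in the lower bound.

**Lemma 2** *Let $y\in S_0$, and suppose that the oracle's answer satisfies*

$$f(x)-f_3(x)e=\varphi:=(\zeta+\xi,\ \zeta-\xi,\ 0,\dots,0)^T,\qquad \xi u\le0,\qquad\zeta\le|\xi|.$$

*Let $A\ge M$ and $\zeta+\tau\xi\le\mu A$. Then every scaling or mirror step with $\nu\ge\mu\eta$ satisfies*

$$\Phi_\tau(y^+)\le\max\{\Phi_\tau(y),A\}.$$

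PROOF.
Denote the maximum by $B$. By assumption,

$$\eta\Big(\frac{1+\tau}2\varphi_1+\frac{1-\tau}2\varphi_2\Big)=\eta(\zeta+\tau\xi)\le\nu A. \tag{8}$$

A mirror step satisfies $(1+\nu)/y_i^+=1/y_i-\eta\varphi_i+\lambda$ for some scalar $\lambda$. Hence $(1+\nu)\Phi_\tau(y^+)\le\Phi_\tau(y)+\nu A\le(1+\nu)B$.

Now consider a scaling step. If $z\ge1/(2m)$, then $\Phi_\tau(y^+)<1/z^+\le M$, because $z^+\ge(1-\alpha)z$. Assume therefore that $z<1/(2m)$. For some scalar $\lambda$,

$$y_i^+=y_i\big(1+\nu+y_i(\eta\varphi_i-\lambda)\big).$$

The largest coordinate of $y$ is at least $1/m>2z$, so it is $y_1$ or $y_2$. As $\xi u\le0$, we can choose a largest coordinate $y_j$ with $\varphi_j=\zeta-|\xi|\le0$. From $y_j^+>0$ we get $\lambda y_j<1+\nu$, and hence $2\lambda z<1+\nu$. The ratio $\rho:=z^+/z=1+\nu-\lambda z$ thus satisfies

$$2\rho-1-\nu>0. \tag{9}$$

The function $t\mapsto1/t$ lies above its tangent at $\rho y_i$. Consequently,

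$$\frac1{y_i^+}\ge\frac2{\rho y_i}-\frac{y_i^+}{\rho^2y_i^2}=\frac1{\rho^2}\Big(\frac{2\rho-1-\nu}{y_i}-\eta\varphi_i+\lambda\Big),$$

with equality for $i=3$. When we substitute this into $\Phi_\tau(y^+)$, the multiplier $\lambda$ cancels. By (8) and (9),

$$\Phi_\tau(y^+)\le\frac{(2\rho-1-\nu)\Phi_\tau(y)+\nu A}{\rho^2}\le\frac{2\rho-1}{\rho^2}\,B\le B.\qquad\square$$

Next we relate the potential to the position of $y$. Using $4y_1y_2=(1-w)^2-u^2$, one finds

$$A^*-\Phi_0(y)=Kv+\frac{uU}{1-w},\qquad K:=\frac{4M}w+\frac2{(1-w)(1-w^*)}. \tag{10}$$

**Lemma 3** *Let $y\in S_0$, $|\tau|\le\frac12$ and $0<\Delta\le M$.*

*(a) If $\Phi_\tau(y)>M$, then $w<\frac14$. If $w<\frac14$ and $|u|\le\frac14$, then $|U|\le4|u|$.*

*(b) If $2\tau^2\le\Delta$ and $\Phi_\tau(y)>A^*-\Delta$, then $v<4\Delta/L$.*

*(c) If $\Phi_0(y)-\frac12|U|\le A^*-\frac12\Delta$, then $\max\{|u|,v\}\ge\Delta/(8L)$.*

PROOF.
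(a) The first assertion follows from $1/z>M\ge4m$, and the second from $4y_1y_2\ge\frac12$.

(b) By (a), $w<\frac14$. The Cauchy–Schwarz inequality gives

$$\frac{1+\tau}{2y_1}+\frac{1-\tau}{2y_2}\ge\frac{1+\sqrt{1-\tau^2}}{1-w}\ge\frac{2}{1-w}-2\tau^2.$$

Thus $\Phi_\tau(y)\le A^*-Kv+2\tau^2$, and so $Kv<2\Delta$. We may assume $v>0$. Then $4Mv/w<2\Delta\le2M$. This implies first that $w<2w^*$, and then that $v<\Delta w^*/M=4\Delta/L$.

(c) Suppose that $|u|$ and $v$ are both smaller than $\Delta/(8L)\le w^*/32$. Then $w<\frac14$ and $|u|<\frac14$. If $v>0$, we have $K\le L+3\le2L$. So $Kv<\Delta/4$ whatever the sign of $v$. Moreover,

$$\frac{uU}{1-w}+\frac{|U|}2\le|U|\le4|u|<\frac\Delta4.$$

By (10), this contradicts the hypothesis. □

We can now describe the examples. Let $V\subset\Re^2$ be a compact set of points $(\xi,\zeta)$, symmetric under $\xi\mapsto-\xi$, on which

$$\tfrac14\le|\xi|\le\tfrac12,\qquad|\zeta|\le\tfrac14. \tag{11}$$

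Take $\mathcal X=\mathrm{conv}\,V$ and the linear functions

$$f_1=\xi+w^*\zeta,\qquad f_2=-\xi+w^*\zeta,\qquad f_3=\dots=f_m=(w^*-1)\zeta. \tag{12}$$

Then $|f_i|\le1$ and $y^Tf=\xi u-\zeta v$.

An *extreme point oracle* is one that always returns an extreme point of $\mathcal X$, as the simplex method would. This only restricts how ties are broken. Its answer lies in $V$, satisfies $\xi u\le0$, and maximizes $|\xi||u|+\zeta v$ over $V$. In particular, the answer has the form required in Lemma 2.

We have $h(y^*)=0$ and $\sum_i(y_i/y_i^*-1)=A^*v$. Also $D(y,y^*)\ge\frac12\|y-y^*\|^2\ge v^2/4$. Therefore

$$\Gamma_\mu(y)\ge h_\mu(y^*)-h_\mu(y)\ge\max_{(\xi,\zeta)\in V}\big\{|\xi||u|+(\zeta-\mu A^*)v\big\}+\frac{\mu v^2}4. \tag{13}$$

The next lemma expresses the following mechanism. In a thin region around the ridge $u=0$, the supergradients lean slightly towards the target. Outside that region they lean away from it. What a long step gains is then lost on the way back to the ridge.

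**Lemma 4** *Let $0<\tau\le\frac12$, $2\tau^2\le\Delta\le M$, $A=A^*-\Delta$ and $\gamma\ge24\tau\Delta/L$. Let $(\xi_0,\zeta_0)\in V$ with $\zeta_0\ge\mu A-\tau$. Suppose that every $(\xi,\zeta)\in V$ satisfies*

*(i) $\zeta\le\mu A+\tau|\xi|$, and*

*(ii) $\zeta\le\mu A-\tau|\xi|$ or $|\xi|\le|\xi_0|-\gamma$.*

*Then in every $\mu$-run with an extreme point oracle, all iterates $y^{(k)}$ with $k\le\gamma L/(96\tau^2)$ satisfy $\max\{|u|,v\}\ge\Delta/(8L)$.*

PROOF.
Put $\Phi=\min\{\Phi_\tau,\Phi_{-\tau}\}=\Phi_0-\tau|U|$. We show that every step satisfies

$$\Phi(y^+)\le\max\Big\{\Phi(y)+\frac{48\tau^2\Delta}{\gamma L},\ A\Big\}. \tag{14}$$

Let $(\xi,\zeta)$ be the answer at $y$, and let $\sigma$ be the sign of $\xi$. As $\xi u\le0$,

$$\Phi_{\sigma\tau}(y)=\Phi(y),\qquad\Phi_{-\sigma\tau}(y)=\Phi(y)+2\tau|U|.$$

If $\zeta\le\mu A-\tau|\xi|$, then Lemma 2 applied to $\Phi_{\sigma\tau}$ gives (14).

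Suppose that $\zeta>\mu A-\tau|\xi|$. By (i), Lemma 2 applies to $\Phi_{-\sigma\tau}$, so

$$\Phi(y^+)\le\max\{\Phi_{-\sigma\tau}(y),A\}.$$

We may assume $\Phi_{-\sigma\tau}(y)>A$. Lemma 3 then gives $w<\frac14$ and $v<4\Delta/L$.

The answer satisfies the second alternative of (ii), whereas $(\xi_0,\zeta_0)$ must satisfy the first. Hence

$$\mu A-\tau\le\zeta_0\le\mu A-\tau|\xi_0|<\zeta\le\mu A+\tau/2.$$

Comparing the answer with $(\xi_0,\zeta_0)$ in the oracle's problem, we obtain

$$\gamma|u|\le(|\xi_0|-|\xi|)|u|\le(\zeta-\zeta_0)v\le\frac{6\tau\Delta}L.$$

In particular $|u|\le\frac14$. Lemma 3(a) now gives $2\tau|U|\le8\tau|u|\le48\tau^2\Delta/(\gamma L)$, which proves (14).

Since $\Phi(y^{(0)})=0$, it follows that $\Phi(y^{(k)})\le A+\Delta/2=A^*-\Delta/2$ for $k\le\gamma L/(96\tau^2)$. Lemma 3(c) completes the proof. □

Let $0\le\mu\le(1-\alpha)/(64m)$, so that $\mu M\le\frac1{32}$ and $\mu A^*\le\frac18$. Given $N\ge1$, choose

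$$\tau=\min\Big\{\frac12,\sqrt{\frac L{384N}}\Big\},\qquad\Delta=\min\Big\{M,\frac\tau{8\mu}\Big\},\qquad A=A^*-\Delta,$$

and let $\mathcal X$ be the trapezoid with vertex set

$$V=\Big\{\Big(\pm\frac14,\ \mu A+\frac\tau4\Big),\ \Big(\pm\frac12,\ \mu A-\frac\tau2\Big)\Big\}.$$

Condition (11) holds. We also have $2\tau^2\le\tau\le\Delta$ and $24\tau\Delta/L\le3w^*<\frac14$. So Lemma 4 applies with $\gamma=\frac14$ and $(\xi_0,\zeta_0)=(\frac12,\mu A-\frac\tau2)$, and it covers all $k\le N$.

In (13), use the first pair of vertices if $v\ge0$ and the second pair if $v<0$. Since $\mu\Delta\le\tau/8$, we obtain for $k\le N$

$$\Gamma_\mu(y^{(k)})\ge\frac\tau8\max\{|u|,v\}\ge\frac{\tau\Delta}{64L}.$$

It remains to evaluate this bound, using $L=16M^2/(m-2)$ and $m-2\ge m/3$. If $\tau=\frac12$, then $\Delta=M$ and the bound equals $w^*/512\ge(1-\alpha)/12288$. Otherwise it equals

$$\min\Big\{\frac{\tau M}{64L},\frac{\tau^2}{512\mu L}\Big\}\ge\min\Big\{\frac1{8700}\sqrt{\frac mN},\ \frac1{196608\,\mu N}\Big\}.$$

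This establishes our main result.

**Theorem 2** *Let $m\ge3$, $\frac12\le\alpha<1$, $0\le\mu\le(1-\alpha)/(64m)$ and $N\ge1$. There are linear functions $f_1,\dots,f_m$ on a trapezoid in $\Re^2$, with $|f_i|\le1$, such that every $\mu$-run with an extreme point oracle satisfies*

$$\min_{k\le N}\Gamma_\mu(y^{(k)})\ge2^{-18}\min\Big\{1-\alpha,\ \sqrt{\frac mN},\ \frac1{\mu N}\Big\}.$$

For fixed $\alpha$, Theorems 1 and 2 agree up to a constant factor. Taking $\mu=0$ and $\epsilon<2^{-18}(1-\alpha)$, the optimal worst-case number of steps to an $\epsilon$-optimal iterate for (D) is $\Theta(m/\epsilon^2)$, with absolute constants.

## 5. Slow convergence on a fixed problem

The example in Theorem 2 depends on $N$. This leaves room for a faster asymptotic rate on each individual problem. We now show that the exponents cannot be improved in this sense either.

**Theorem 3** *Let $m\ge3$, $\frac12\le\alpha<1$ and $0<\mu\le(1-\alpha)/(64m)$. Let $\epsilon_1\ge\epsilon_2\ge\dots>0$ be summable. There are linear functions $f_i$ on a compact convex set in $\Re^2$, with $|f_i|\le1$, and an index $k_0$, such that every $\mu$-run with an extreme point oracle satisfies*

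$$\Gamma_\mu(y^{(k)})\ge\epsilon_k\qquad\text{for all }k\ge k_0.$$

PROOF.
We construct one set $V$ to which Lemma 4 applies at every small dyadic scale. Put $\kappa=\frac\mu4(32\mu L)^{-2}$, and for $i\ge1$ let

$$\tau_i=2^{-i},\qquad\Delta_i=\frac{\tau_i}{4\mu},\qquad n_i=\#\{k:\epsilon_k>\kappa4^{-i-1}\},\qquad\gamma_i=\frac{96n_i\tau_i^2}L+\tau_i.$$

Interchanging the order of summation gives

$$\sum_in_i4^{-i}\le\frac{16}{3\kappa}\sum_k\epsilon_k<\infty.$$

We can therefore choose $i_0\ge2$ with $\sum_{i\ge i_0}\gamma_i\le\frac14$ and $\Delta_{i_0}\le M$. Put $G_i=\frac14+\sum_{j\ge i}\gamma_j$, and use (12) with

$$V=\{(\pm G_i,\ \mu A^*-\tau_i):i\ge i_0\}\cup\{(\pm\tfrac14,\ \mu A^*)\}.$$

This set is compact and satisfies (11).

Fix $i\ge i_0$. We check Lemma 4 with the parameters $\tau_i,\Delta_i,\gamma_i$ and the point $(\xi_0,\zeta_0)=(G_i,\mu A^*-\tau_i)$. We have $2\tau_i^2\le\Delta_i\le M$ and $24\tau_i\Delta_i/L\le6w^*\tau_i\le\gamma_i$. Since $\mu A=\mu A^*-\tau_i/4$, condition (i) holds and $\zeta_0=\mu A-\frac34\tau_i$. The points with index $j\le i$ have $\zeta\le\zeta_0$, so they satisfy the first alternative of (ii). All other points have $|\xi|\le G_i-\gamma_i$.

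Thus $\max\{|u|,v\}\ge\Delta_i/(8L)$ for $k\le n_i$. Using the point $(\frac14,\mu A^*)$ in (13), we get

$$\Gamma_\mu(y^{(k)})\ge\frac{|u|+\mu v^2}4\ge\frac\mu4\Big(\frac{\Delta_i}{8L}\Big)^2=\kappa4^{-i}\qquad(k\le n_i).$$

Choose $k_0$ with $\epsilon_{k_0}\le\kappa4^{-i_0}$. For $k\ge k_0$ there is an $i\ge i_0$ with $\kappa4^{-i-1}<\epsilon_k\le\kappa4^{-i}$. Monotonicity gives $k\le n_i$, and the assertion follows. □

For example, there is a problem on which no step lengths give an error below $1/(k\log^2k)$ at any large $k$, while (7) guarantees $O(1/k)$ for the best iterate.

For $\mu=0$ the barrier no longer contributes curvature along the ridge. We build curvature into $h$ instead, and let $\tau$ vary with the iterate.

**Theorem 4** *Let $m\ge3$, $\frac12\le\alpha<1$ and $\omega>\frac12$. There are linear functions $f_i$ on a compact convex set in $\Re^3$, with $|f_i|\le1$, and a constant $c>0$, such that every $0$-run with an extreme point oracle satisfies*

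$$\Gamma_0(y^{(k)})\ge ck^{-\omega}\qquad\text{for all }k\ge1.$$

PROOF.
Choose $p\in(1,2]$ close to $1$ and $r\ge1$ large, so that $q=pr+1$ and $b=(p+1)r$ satisfy $q/(b-1)\le\omega$. Put $\theta=(p-1)/512$ and

$$H(a,w)=\frac a4+\frac{a^p}{8(1+w)^{p-1}}+\frac\theta{4q}(w-w^*)_+^q,\qquad(a,w)\in[0,1]^2.$$

The middle term is a perspective of a convex power, so $H$ is convex. It is continuously differentiable, with $\frac14\le\partial_aH\le\frac12$.

Write each tangent plane of $H$ as $Ga+\zeta(w-w^*)-\beta$. Let $V\subset\Re^3$ be the compact set of all corresponding points $(\xi,\zeta,\beta)$ with $\xi=\pm G$. Take $\mathcal X=\mathrm{conv}\,V$, and add $\beta$ to each function in (12). Then

$$h(y)=-H(|u|,w),\qquad\max_Sh=0.$$

Multiplying $f$ by a positive constant does not change the set of $0$-runs. We may therefore impose $|f_i|\le1$ at the end.

An extreme point answer at $y\in S_0$ has $\xi u\le0$ and $\frac14\le|\xi|\le\frac12$. Its plane touches $H$ at $(|u|,w)$, where $0<w<1$. Hence

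$$\zeta=\partial_wH(|u|,w)\le\frac\theta4v_+^{pr}-\theta(4|u|)^p. \tag{15}$$

Define

$$\chi(a)=\theta\int_0^a\min\{t,1\}^p\,dt,\qquad\Psi=\Phi_0-\chi(|U|).$$

For $a\ge0$ put $J(a)=a\chi'(a)-\chi(a)\in[0,1]$. Convexity of $\chi$ gives $\Psi\le\Phi_{\pm\chi'(a)}+J(a)$ on $S_0$. Thus Lemma 2, with $A=M$ and $\mu=0$, shows that

$$\Psi(y^+)\le\max\{\Phi_\tau(y)+J(a),\ M+1\}\quad\text{if }|\tau|=\chi'(a)\text{ and }\zeta+\tau\xi\le0. \tag{16}$$

We claim that every step satisfies

$$\Psi(y^+)\le\max\{\Psi(y)+2\theta v_+^b,\ M+1\}. \tag{17}$$

Let $\sigma$ be the sign of $\xi$. If $w\ge\frac14$, take $a=1$ and $\tau=-\sigma\theta$. By (15) we may apply (16), and $\Phi_\tau(y)\le M$ by Lemma 3(a). This gives (17).

If $w<\frac14$, then $\min\{|U|,1\}\le4|u|$ by Lemma 3(a). So (15) yields

$$\zeta\le\tfrac14\chi'(v_+^r)-\chi'(|U|).$$

When $|U|\ge v_+^r$, we may use (16) with $a=|U|$ and $\tau=\sigma\chi'(a)$. In this case $\Phi_\tau(y)+J(a)=\Psi(y)$. When $|U|<v_+^r$, we may use it with $a=v_+^r$ and $\tau=-\sigma\chi'(a)$. In this case

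$$\Phi_\tau(y)+J(a)\le\Psi(y)+2a\chi'(a)=\Psi(y)+2\theta v_+^b.$$

This proves (17).

Put $\delta_k=\min\{A^*-\Psi(y^{(k)}),1\}$, so that $\delta_0=1$. By (10), $v\le\delta_k$ at $y^{(k)}$ whenever $v>0$. Since $A^*\ge M+2$, induction using (17) gives

$$\delta_{k+1}\ge\delta_k(1-2\theta\delta_k^{b-1})>0.$$

Choose $C$ with $(1-2\theta t)^{1-b}\le1+Ct$ for $0\le t\le1$. Then $\delta_{k+1}^{1-b}\le\delta_k^{1-b}+C$, and therefore

$$\delta_k\ge(1+Ck)^{-1/(b-1)}.$$

As $\chi(|U|)\le\frac12|U|$, Lemma 3(c) with $\Delta=2\delta_k$ gives $\max\{|u|,v\}\ge\delta_k/(4L)$. Hence

$$\Gamma_0(y^{(k)})=H(|u|,w)\ge\frac\theta{4q}\Big(\frac{\delta_k}{4L}\Big)^q\ge ck^{-\omega},$$

where $c>0$ does not depend on the run. □

## 6. Concluding remarks

Within the class of Section 2, the method of [10] with one barrier parameter and suitably scaled harmonic step lengths is optimal in the worst case, up to a constant factor. Its cost is linear in $m$ even for $n=2$, whereas entropic mirror descent pays only $\log m$. We have not tried to optimize the constants.

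The lower bounds concern the iterates, as does the convergence theorem of [10]. They do not cover averages of iterates, bundle directions that reweight earlier oracle answers, or oracles that break ties at favorable nonextreme points. A faster variant has to leave our setting, for instance in one of these ways or by changing the scaling.

Theorem 1 uses a positive barrier parameter even when the aim is to maximize $h$ itself. We do not know whether prescribed step lengths attain the order $\sqrt{m/N}$, with no logarithmic loss, when (1) is run without the barrier term.
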